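# A Dimension Threshold in Experimental Design for Misspecified Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shulkind, Horesh and Avron learn a Gaussian Process correction to an approximate differential equation from a limited number of trajectories. They choose the initial conditions greedily, which secures a fraction $1-1/e$ of the optimal nominal information. That guarantee would hold for arbitrary bundles of measurements. We ask whether anything is gained because the bundles are trajectories of a single flow.

The answer depends on the dimension. For planar flows, an exchange algorithm attains a fraction $1-\epsilon$ of the optimum in polynomial time, for every fixed $\epsilon>0$ and noise level. This holds for Gaussian and Matérn kernels, with arbitrarily long and crowded trajectories, under two conditions on the sampling of each trajectory. In dimension three there is no such scheme unless P = NP, and $1-1/e$ becomes optimal as the noise decreases, even for nearly constant incompressible flows. The same hardness appears in the plane if either sampling condition is dropped.

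**Key words.** Model Misspecification, Experimental Design, Gaussian Processes, Planar Flows, Approximation Schemes.

**AMS subject classifications.** 62K05, 37M05, 60G15, 68W25, 68Q17

## 1. Introduction

An experiment on a dynamical system offers little control over where measurements are taken. The experimenter prepares an initial state, and the dynamics choose the remaining locations. Two experiments may start far apart, run side by side, and separate again. Designing a set of experiments means managing these overlaps.

Shulkind, Horesh and Avron [1] study this task when the vector field is known up to a Gaussian Process (GP) correction. They score a set of initial conditions by the information collected along the trajectories of the approximate model. The score is monotone and submodular, so greedy selection attains a fraction $1-1/e$ of its maximum [2]. They recall that this ratio is optimal for general submodular functions [3], which leaves open whether it is optimal for their problem.

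Informative trajectories have since been studied for controlled systems [4, 5] and ocean drifters [6]. To our knowledge, no better ratio has been established for the problem of [1]. The usual routes past $1-1/e$ meet the following obstacles:

- Curvature bounds [7] degrade to $1-1/e$ when many candidates overlap.
- Near-optimal exchange and rounding methods [8, 9] need a budget well above the effective dimension of the model. Here a single experiment can contribute arbitrarily many dimensions.
- Optimizing separately in large cells [10] needs local decisions, whereas a trajectory may cross arbitrarily many cells.
- Local search with planar separators [11, 12, 13] handles geometric coverage under a budget [14]. Coverage, however, is a sum of local terms that saturate after one visit. Information has neither property.

On the negative side, hardness is known for D-optimal selection with unstructured matrices [15] and for concave coverage by arbitrary sets [16]. These results do not impose a flow or a fixed kernel.

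In this study we show that the flow helps in the plane (Theorem 4.3) and that it ceases to help, in the worst case, in dimension three (Theorem 5.2). The reason is that planar trajectories cannot cross.

Our analysis follows the local search framework of Mustafa and Ray [11] and Chan and Har-Peled [12]. Its closest precedent is the coverage algorithm of Chaplick, De, Ravsky and Spoerhase [14]. The main new tool bounds the long-range part of a GP estimate by its information gain, uniformly over all designs and noise levels (Theorem 3.1). Classical screening results [17], by comparison, are asymptotic and assume algebraically decaying spectra. We then use planarity where few trajectories meet and concavity where many do.

**Study structure.** Section 2 states the design problem. Section 3 establishes locality properties of the GP estimate. Section 4 gives the planar approximation scheme, Section 5 constructs the hard instances, and Section 6 concludes.

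## 2. Problem Formulation

We adopt the model of [1],
$$\dot y=\mathbf G(y)+\mathbf F(y),\qquad y\in\mathbb R^d .$$
The field $\mathbf G$ is known and locally Lipschitz. The components of $\mathbf F$ are independent centered GPs with kernel $k(y-y')$, where $k(0)=1$.

### 2.1. Initial Conditions and the Design Criterion

We are given a set $\mathcal Y$ of $n$ candidate initial states, a budget $K\le n$, and times $0\le t_1<\dots<t_T$. The *nominal trajectory* $y_v$ of $v\in\mathcal Y$ solves $\dot y=\mathbf G(y)$, $y(0)=v$, and is assumed to exist on $[0,t_T]$.

A *sample* is a pair $p=(v,j)$, located at $y_p=y_v(t_j)$. It reports $\mathbf F(y_p)$ with independent $\mathcal N(0,\sigma^2I)$ noise. Distinct samples may share a location. For $S\subseteq\mathcal Y$ let
$$f(S)=\log\det\big(I+\sigma^{-2}[k(y_p-y_q)]_{p,q}\big),\tag{2.1}$$
where $p,q$ range over the samples of $S$. Up to a constant factor, this is the mutual information proxy of [1].

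The problem is to maximize $f(S)$ subject to $|S|\le K$. An algorithm receives $K$ and the sample locations. The kernel and $\sigma$ are fixed.

### 2.2. Kernels and Sampling

**Definition 2.1.** A kernel is *admissible* if it is Hölder continuous, $|k(x)|=O(\|x\|^{-d-1})$, and $k(x)=\int e^{i\omega\cdot x}\nu(\omega)\,d\omega$, where $\nu>0$ and $\log\nu(\omega)+c_0\|\omega\|^2/2$ is convex for some $c_0\ge0$.

Gaussian kernels and all Matérn kernels are admissible.

**Definition 2.2.** An instance is *$(\rho,\mu)$-regular* if every candidate $v$ satisfies the following.

1. *Resolution:* each point of $y_v([t_1,t_T])$ lies within distance $\rho$ of a sample of $v$.
2. *Bounded dwell:* each half-open axis-parallel unit cube contains at most $\mu$ samples of $v$.

For example, take unit time steps, $\|\mathbf G\|\le a$, and one component of $\mathbf G$ at least $a'>0$. The instance is then $(a,1+1/a')$-regular for every $T$. Regularity places no limit on how many trajectories pass through a region.

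## 3. Locality of the Correction Estimate

### 3.1. Feature Space Notation

Write $\operatorname{ld}=\log\det$. Choose finite-dimensional unit vectors $\phi_p$ with $\phi_p^\top\phi_q=k(y_p-y_q)$. For a set $P$ of samples put $W_P=\sigma^{-2}\sum_{p\in P}\phi_p\phi_p^\top$. A set of candidates in a subscript stands for its samples. With $M_S=I+W_S$ we have $f(S)=\operatorname{ld}M_S$.

For $M\succ0$ and $Z\succeq0$, the increment $\operatorname{ld}(M+Z)-\operatorname{ld}M$ is nonincreasing in $M$ and at most $\operatorname{tr}(M^{-1}Z)$.

Bounded dwell and the decay of $k$ bound the absolute row sums of the kernel matrix of one candidate. Hence $I+W_v\preceq\kappa I$ for some $\kappa=\kappa(k,\sigma,\mu)$. Since $x\le\kappa\log(1+x)$ on $[0,\kappa-1]$,
$$\operatorname{tr}(M^{-1}W_v)\le\kappa\,[\operatorname{ld}(M+W_v)-\operatorname{ld}M]\qquad\text{for }M\succeq I.\tag{3.1}$$

We also need an elementary counterpart of the proxy bounds in [1]. Suppose the samples move so that each feature changes by at most $\vartheta$ in norm, and $f$ changes to $f'$. Interpolating the features linearly and differentiating gives
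$$|f(S)-f'(S)|\le2\sigma^{-2}|S|\,T\vartheta.\tag{3.2}$$

For the rest of this section, fix any finite set of samples with weights $w_p>0$. Define
$$\Gamma_{pq}=\sqrt{w_pw_q}\,k(y_p-y_q),\qquad N=I+\sum_pw_p\phi_p\phi_p^\top,\qquad\Lambda=\operatorname{ld}N=\operatorname{ld}(I+\Gamma).$$
The *hat matrix* $\Pi=I-(I+\Gamma)^{-1}$ has entries $\sqrt{w_pw_q}\,\phi_p^\top N^{-1}\phi_q$. It satisfies
$$0\preceq\Pi\preceq I,\qquad\sum_q\Pi_{pq}^2\le\Pi_{pp},\qquad\operatorname{tr}\Pi\le\Lambda.\tag{3.3}$$
Sums over pairs of samples are always over ordered pairs.

### 3.2. Screening

**Theorem 3.1.** *For an admissible kernel, any locations and weights, and any $r\ge2$,*
$$\sum_{\|y_p-y_q\|_\infty\ge r}\Pi_{pq}^2\le\frac{8d\,e^{c_0/2}}{r}\,\Lambda .$$

*Proof.* For integrable $a\ge0$, let $\Gamma[a]$ be the Hermitian matrix obtained from $\Gamma$ by replacing $\nu$ with $a$. Put $\Lambda(a)=\operatorname{ld}(I+\Gamma[a])$. This functional is monotone and subadditive, and $\Lambda(ta)\le t\Lambda(a)$ for $t\ge1$. Translating $a$ conjugates $\Gamma[a]$ by a diagonal unitary matrix, and so preserves $\Lambda(a)$.

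Expansion in principal minors and the integral Cauchy–Binet formula give
$$e^{\Lambda(a)}=\sum_P\frac1{|P|!}\int\Big|\det\big[\sqrt{w_p}\,e^{i\omega_j\cdot y_p}\big]_{p\in P,\ j\le|P|}\Big|^2\prod_j a(\omega_j)\,d\omega_j .$$
Hölder's inequality therefore yields, for $s\in[0,1]$,
$$\Lambda(a_0^{1-s}a_1^s)\le(1-s)\Lambda(a_0)+s\Lambda(a_1).$$

Fix a coordinate vector $u$ and let $\nu_s=\nu(\cdot-su)$. The convexity in Definition 2.1 gives $\nu_s\le\nu^{1-s}(e^{c_0/2}\nu_1)^s$. Thus both $\nu$ and $\nu_s$ are at most $\nu^{1-s}(\nu+e^{c_0/2}\nu_1)^s$, and
$$\Lambda\big(\tfrac12(\nu+\nu_s)\big)\le(1-s)\Lambda+s(1+e^{c_0/2})\Lambda=\Lambda+se^{c_0/2}\Lambda.\tag{3.4}$$

For a lower bound, let $J_s=(I+\Gamma[\nu_s])^{-1}$, so that $\operatorname{ld}J_s=-\Lambda$. On $\{0\prec J\preceq I\}$ the function $\operatorname{ld}$ is 1-strongly concave in the Frobenius norm. Since $J_0^{-1}+J_s^{-1}=J_0^{-1}(J_0+J_s)J_s^{-1}$,
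$$\Lambda\big(\tfrac12(\nu+\nu_s)\big)=2\Lambda+\operatorname{ld}\tfrac12(J_0+J_s)\ge\Lambda+\tfrac18\|J_0-J_s\|_F^2 .$$
Now $(J_s)_{pq}=e^{isu\cdot(y_p-y_q)}(J_0)_{pq}$ and $J_0=I-\Pi$. Comparison with (3.4) gives
$$\sum_{p,q}\Pi_{pq}^2\,\big[1-\cos\big(s\,u\cdot(y_p-y_q)\big)\big]\le4se^{c_0/2}\Lambda .$$
Average over $s\in[0,2/r]$. The bracket is nonnegative, and its average is at least $1/2$ when $|u\cdot(y_p-y_q)|\ge r$. Summing over the $d$ coordinates proves the claim. ∎

### 3.3. Decoupling

The hat matrix controls how changes of weight interact. Let $0<\eta<1$ and $c_p\in[\eta-1,\eta^{-2}]$. For a set $P$ of samples define
$$h(P)=\operatorname{ld}\Big(N+\sum_{p\in P}c_pw_p\phi_p\phi_p^\top\Big)-\operatorname{ld}N,\qquad\tau(P)=\sum_{p\in P}c_p\Pi_{pp}.$$

**Lemma 3.2.** *(i) For every partition of $P$ into sets $P_j$,*
$$\Big|h(P)-\sum_jh(P_j)\Big|\le2\eta^{-10}\sum_{p,q\text{ in different parts}}\Pi_{pq}^2 .$$
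*(ii) We have $0\le\tau(P)-h(P)\le2\eta^{-10}\sum_{p,q\in P}\Pi_{pq}^2$.*

*Proof.* Let $C=\operatorname{diag}(c_p)_{p\in P}$ and $g(X)=\log\det(I+CX)$. Then $h(P)=g(\Pi_{PP})$.

For $0\preceq X\preceq I$ we have $I+X^{1/2}CX^{1/2}\succeq\eta I$. Hence
$$H=(I+CX)^{-1}C=C-CX^{1/2}(I+X^{1/2}CX^{1/2})^{-1}X^{1/2}C$$
has norm at most $2\eta^{-5}$. In a symmetric direction $E$, the first derivative of $g$ is $\operatorname{tr}(HE)$. The second is $-\operatorname{tr}(HEHE)$, which has absolute value at most $4\eta^{-10}\|E\|_F^2$.

For (i), apply Taylor's theorem at the block-diagonal part of $\Pi_{PP}$. There $H$ is block diagonal, so the linear term vanishes. For the upper bound in (ii), expand at $0$. The lower bound is $\log(1+x)\le x$. ∎

### 3.4. Crowded Regions

**Lemma 3.3.** *Let $d=2$ and $w_p\in[w_-,w_+]$ with $w_->0$. The following constants do not depend on the samples.*

*(i) For each $\delta>0$ there is $n_\delta$ such that a unit square contains at most $n_\delta$ samples with $\Pi_{pp}>\delta$.*

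*(ii) There is $L_0$ such that each $L\ge L_0$ admits $c_1>0$ with the following property. If $H$ cells of a square grid of side $L$ each have more than $\ell$ samples in the $3\times3$ block centered on them, then $H\log(1+c_1\ell)\le16\Lambda$.*

*Proof.* A group of $m$ samples with mean feature $\bar\phi$ contributes at least $mw_-\bar\phi\bar\phi^\top$ to $N$.

For (i), cut the unit square into a bounded number of squares on which features differ by at most $\frac12\sqrt{\delta/w_+}$. If one of them contains $m$ samples, each of these satisfies
$$\sqrt{\Pi_{pp}}=\sqrt{w_p}\,\|N^{-1/2}\phi_p\|\le\sqrt{w_+/(mw_-)}+\tfrac12\sqrt\delta .$$
This is at most $\sqrt\delta$ once $m\ge4w_+/(w_-\delta)$.

For (ii), keep at least $H/16$ of the cells whose two indices are congruent modulo 4. Each of their blocks contains a small square holding at least $c_2\ell$ samples, with all mutual kernel values at least $1/2$. Here $c_2=c_2(k,L)>0$.

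Blocks whose indices differ by $4z$, with $z\in\mathbb Z^2\setminus\{0\}$, are at distance at least $L\|z\|_\infty$. The Gram matrix of the mean features thus has diagonal at least $1/2$ and off-diagonal absolute row sums $O(L^{-3})$. For large $L$ it dominates $I/4$. Hence $\Lambda\ge\frac H{16}\log(1+c_2\ell w_-/4)$. ∎

## 4. Experimental Design in the Plane

### 4.1. The Exchange Algorithm

Call a design $A$ with $|A|=K$ *$b$-stable* if
$$f(S)\le\Big(1+\frac1{bK}\Big)f(A)\qquad\text{whenever }|S|=K\text{ and }|S\setminus A|\le b.$$
We use a multiple-exchange version of Fedorov's method [18].

> **Algorithm 1 (Exchange Maximization).**
> 1. Let $A$ be the greedy design.
> 2. While some $S$ violates $b$-stability, set $A\leftarrow S$.
> 3. Return $A$.

The greedy value exceeds half the optimum, so there are at most $bK$ exchanges. Each search evaluates $f$ at most $(n+1)^{2b}$ times. The algorithm is therefore polynomial for fixed $b$.

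### 4.2. Dividing the Trajectories

An *arc* means a simple arc or a single point.

**Lemma 4.1.** *Let $d=2$ and $\zeta>0$. There are pairwise disjoint arcs $\gamma_v$, $v\in\mathcal Y$, with $\gamma_v$ within Hausdorff distance $\zeta$ of $y_v([t_1,t_T])$.*

*Proof.* Cut off $\mathbf G$ away from the trajectories, so that its flow is complete. The trajectory of $v$ can meet that of $u$ only if $v\in y_u([-t_T,t_T])$, a set of area zero. Perturb the initial states one at a time to avoid these sets. By continuous dependence, the resulting disjoint trajectories can be made arbitrarily close to the original ones. Each is an arc or a simple closed curve. In the latter case, delete a short open subarc. ∎

The next proof combines Clarkson–Shor sampling [19] with Frederickson's recursion [20]. It uses the Lipton–Tarjan theorem [21]: in a planar graph on $m$ vertices with nonnegative vertex weights, one can delete at most $\sqrt{8m}$ vertices and split the rest into two nonadjacent sets, each with at most $2/3$ of the total weight.

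**Lemma 4.2.** *Let $V$ be a finite family of disjoint arcs. Let $\mathcal Q$ be a finite family of disjoint closed squares, each met by at most $\ell$ arcs, where $\ell\ge2$. For $0<\alpha\le1$ put*
$$c=9\ell^{3/2},\qquad b_0(\ell,\alpha)=\lceil3(14c/\alpha)^2\rceil .$$
*Then $V$ is covered by sets $V_i$ of size at most $b_0$, with $\sum_i|V_i|\le(1+\alpha)|V|$, such that the arcs meeting any one square lie together in some $V_i$.*

*Proof.* Call two arcs adjacent if they meet a common square. Consider any subfamily of $m$ arcs. For each adjacent pair in it, choose one common square as its witness.

Keep each arc independently with probability $1/\ell$. An adjacent pair *survives* if its two arcs are exactly the kept arcs meeting its witness. This has probability at least $\ell^{-2}(1-1/\ell)^{\ell-2}\ge1/(e\ell^2)$.

Join each surviving pair by a shortest segment inside its witness. These segments are disjoint, and their interiors avoid the kept arcs. Contracting the arcs shows that the surviving pairs form a simple planar graph, whose expected number of edges is at most $3m/\ell$. So there are at most $3e\ell m$ adjacent pairs, and at most that many witnesses.

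Now form a graph on the witnesses. Join two of them if some subarc runs between them with its interior avoiding all witnesses. This graph is planar, and the witnesses met by any one arc induce a connected subgraph. Each arc places unit weight on one witness that it meets. An arc meeting none receives its own isolated vertex.

The graph has at most $9\ell m$ vertices. Apply the separator theorem, and let $S$ consist of the arcs that meet, or are represented by, a deleted vertex. Then $|S|\le\ell\sqrt{72\ell m}\le c\sqrt m$. The other arcs split into nonadjacent families $X,Y$ of size at most $2m/3$.

Starting from $V$, recurse on $X\cup S$ and $Y\cup S$ while $m>b_0$. Both have at least $m/3$ and fewer than $m$ members. Every set of mutually adjacent arcs stays within one of them.

We claim that for $m\ge b_0/3$ the final sets have total size at most $(1+\alpha)m-14c\sqrt m$. For $m\le b_0$ this follows from the choice of $b_0$. For larger $m$, induction gives the bound
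$$(1+\alpha)(m+c\sqrt m)-28c\sqrt{m/3},$$
which suffices because $28/\sqrt3>16$. If $|V|<b_0/3$, take the single set $V$. ∎

### 4.3. Near Optimal Designs

**Theorem 4.3.** *Let $d=2$. Fix an admissible kernel, positive numbers $\sigma,\rho,\mu$, and $0<\epsilon<1$. There is an integer $b$ such that, on every $(\rho,\mu)$-regular instance, every $b$-stable design $A$ satisfies*
$$f(A)\ge(1-\epsilon)\max_{|S|\le K}f(S).$$
*The integer $b$ does not depend on $\mathbf G$, $\mathcal Y$, $K$, $T$ or the sampling times. In particular, Algorithm 1 is a polynomial time approximation scheme.*

We will split the passage from $A$ to an optimal design into small exchanges, and show that their separate gains nearly account for the total gain.

*Proof.* **Step 1: constants.** Put
$$\alpha=\epsilon/37,\qquad\eta=\alpha^2/\kappa,\qquad\theta=\alpha\eta^{10}.$$
We use Lemma 3.3 with $w_-=\eta^2\sigma^{-2}$ and $w_+=\sigma^{-2}$. Choose an integer $L\ge\max(4,L_0,\rho+1)$ with $(2+16e^{c_0/2})/\sqrt L\le\theta$.

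Start with $\ell_1=2$. Given $\ell_j$, set
$$b_j=b_0(\ell_j,\alpha),\qquad B_j=2b_j^2\mu L^2,\qquad\delta_j=\theta/B_j,$$
and choose an integer $\ell_{j+1}>\ell_j$ with
$$16B_jn_{\delta_j}L^2\le\theta\log(1+c_1\ell_{j+1}).\tag{4.1}$$
Let $J=\lceil1/\theta\rceil$ and $b=\lceil b_J^3/\alpha\rceil$.

Let $O$ be optimal with $|O|=K$. If $K\le b$, stability applies directly to $O$. So assume $K>b$ and $O\ne A$. Write $A'=A\setminus O$, $O'=O\setminus A$ and $V=A'\cup O'$.

**Step 2: consequences of stability.** Every $S$ with $|S\setminus A|\le b$ satisfies
$$f(S)-f(A)\le\frac{2(|S|-K)_++\alpha}{K}\,f(A).\tag{4.2}$$
Indeed, if $|S|\le K$, pad $S$ with elements of $A$. Otherwise submodularity provides a $K$-subset of value at least $Kf(S)/|S|$. In either case, apply stability and $1/b\le\alpha$.

Taking $S=A\cup\{v\}$ for $v\in O'$ and using (3.1), we get $\operatorname{tr}(M_A^{-1}W_{O'})\le3\kappa f(A)$. Hence
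$$\eta\operatorname{tr}(M_A^{-1}W_{O'})\le\alpha f(A).\tag{4.3}$$

Let $R$ consist of the first $\lceil\alpha K\rceil$ greedy choices from $A$. Our exchanges will never remove $R$. Adding any other member of $A$ to $R$ gains at most $f(A)/(\alpha K)$. By (3.1),
$$\eta\operatorname{tr}(M_R^{-1}W_{A\setminus R})\le\alpha f(A).\tag{4.4}$$

**Step 3: weights and a grid.** Give the samples of $A$ weight $\sigma^{-2}$ and those of $O'$ weight $\eta^2\sigma^{-2}$. Then $N=M_A+\eta^2W_{O'}$, and (4.3) gives $\Lambda\le(1+\alpha)f(A)$.

Let $P$ be the samples of $V$. Put $c_p=\eta-1$ on the samples of $A'$ and $c_p=\eta^{-2}$ on those of $O'$. The first matrix in the definition of $h(P)$ then dominates $M_O$, so
$$h(P)\ge f(O)-(1+\alpha)f(A).\tag{4.5}$$

Shift a square grid of side $L$ uniformly at random. It separates two points at sup-distance less than $\sqrt L$ with probability at most $2/\sqrt L$. By (3.3) and Theorem 3.1 with $r=\sqrt L$, some shift has no sample on a grid line and satisfies
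$$\sum_{p,q\text{ in different cells}}\Pi_{pq}^2\le\theta\Lambda.\tag{4.6}$$

Shrink the cells slightly to disjoint closed squares $Q$, keeping every sample in an interior. By Lemma 4.1, represent the members of $V$ by disjoint arcs. We can arrange that each arc meets every square containing one of its samples, and stays within distance $\rho+1$ of its samples.

The *load* of a square is the number of arcs meeting it. Since $\operatorname{tr}\Pi\le\Lambda$, there is $j\le J$ such that
$$\sum_{Q:\ \ell_j<\operatorname{load}(Q)\le\ell_{j+1}}\ \sum_{p\in P\cap Q}\Pi_{pp}\le\theta\Lambda.\tag{4.7}$$
Fix this $j$. Call a square of positive load *light* if its load is at most $\ell_j$, and *heavy* otherwise.

**Step 4: the exchanges.** Apply Lemma 4.2 to the light squares, obtaining nonempty sets $V_i$. There are at most $4K$ of them. Let $O_i=V_i\cap O'$. Let $A_i$ consist of the members of $(V_i\cap A')\setminus R$ that lie in no other $V_{i'}$.

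Put $d_i=|O_i|-|A_i|$. Then $|d_i|\le b_j$. Since $|A'|=|O'|$,
$$\sum_id_i\le\alpha|V|+|R|\le4\alpha K.$$

As in [14], the exchanges must be balanced. Suppose at least $b_j^2$ unmerged indices have $d_i>0$ and at least $b_j^2$ have $d_i<0$. Then some values $a>0$ and $-a'<0$ each occur at least $b_j$ times. Merge $a'$ indices of the first kind with $a$ of the second, taking unions of their sets $V_i$, $A_i$ and $O_i$. The merged index has $d_i\le0$, and the sum over unmerged indices is unchanged.

Repeat until this is impossible. At the end,
$$|V_i|\le2b_j^2\le b,\qquad\sum_i(d_i)_+\le4\alpha K+b_j^3\le5\alpha K .$$
Members of $A_i$ still lie only in $V_i$. With $S_i=(A\setminus A_i)\cup O_i$, inequality (4.2) gives
$$\sum_i\,[f(S_i)-f(A)]\le14\alpha f(A).\tag{4.8}$$

Partition $P$ into sets $P_i$ as follows. Assign all samples in a light square to one index $i$ for which $V_i$ contains every arc meeting that square. Assign each other sample to any $i$ for which $V_i$ contains its candidate. Thus $P_i$ consists of samples of $V_i$, and it contains all samples of $A_i$.

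**Step 5: adding up the changes of weight.** For a heavy square put
$$E(Q)=\sum_i\sum_{p,q\in P_i\cap Q}\Pi_{pq}^2 .$$
By (3.3) and (4.7), heavy squares of load at most $\ell_{j+1}$ contribute at most $\theta\Lambda$ to $\sum E(Q)$.

Let $H$ be the number of squares of larger load. Each has more than $\ell_{j+1}$ samples in its $3\times3$ block, because $\rho+1\le L$. So Lemma 3.3(ii) bounds $H$.

Bounded dwell gives $|P_i\cap Q|\le B_j$. Using $\Pi_{pq}^2\le\Pi_{pp}\Pi_{qq}$, Cauchy–Schwarz and Lemma 3.3(i),
$$E(Q)\le B_j\sum_{p\in P\cap Q}\Pi_{pp}^2\le B_j\Big(\delta_j\sum_{p\in P\cap Q}\Pi_{pp}+n_{\delta_j}L^2\Big).$$
These $H$ squares therefore contribute at most $\theta\Lambda+B_jn_{\delta_j}L^2H$, which is at most $2\theta\Lambda$ by (4.1). In total, $\sum_{Q\text{ heavy}}E(Q)\le3\theta\Lambda$.

For a light square, $h(P\cap Q)=\sum_ih(P_i\cap Q)$, since at most one part is nonempty. For a heavy square, Lemma 3.2(ii) gives
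$$h(P\cap Q)\le\tau(P\cap Q)=\sum_i\tau(P_i\cap Q)\le\sum_ih(P_i\cap Q)+2\eta^{-10}E(Q).$$

Now split $P$ into squares, and split every $P_i$ into squares. By Lemma 3.2(i) and (4.6), the first operation has error at most $2\eta^{-10}\theta\Lambda$, and so does the second after summing over $i$. Consequently
$$h(P)\le\sum_ih(P_i)+10\eta^{-10}\theta\Lambda\le\sum_ih(P_i)+20\alpha f(A).\tag{4.9}$$

**Step 6: comparison with the actual exchanges.** Let $X_i$ be the part of $W_{P_i}$ coming from $O'$. Let $Y_i$ be $1-\eta$ times the part coming from $A'$. Put $Z=\eta^2W_{O'}$ and $\psi(M)=\operatorname{ld}(M+Z)-\operatorname{ld}M$. Since $\psi$ is nonincreasing,
$$h(P_i)\le\big[\operatorname{ld}(M_A-Y_i+X_i)-f(A)\big]+\big[\psi(M_A-Y_i)-\psi(M_A)\big].\tag{4.10}$$

By the construction of $P_i$, we have $M_A-Y_i+X_i\preceq M_{S_i}+\eta W_{A_i}$. As $R\subseteq S_i$, the first bracket is at most
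$$f(S_i)-f(A)+\eta\operatorname{tr}(M_R^{-1}W_{A_i}).$$
The $A_i$ are disjoint subsets of $A\setminus R$. By (4.4) and (4.8), the first brackets sum to at most $15\alpha f(A)$.

For the second bracket, let $N_t=M_A+tZ$. Since $Y_i\preceq(1-\eta)N_t$,
$$(N_t-Y_i)^{-1}-N_t^{-1}\preceq\eta^{-1}N_t^{-1}Y_iN_t^{-1}.$$
Also $\sum_iY_i\preceq N_t$. The second brackets thus sum to
$$\sum_i\int_0^1\operatorname{tr}\Big(Z\big[(N_t-Y_i)^{-1}-N_t^{-1}\big]\Big)dt\le\eta^{-1}\operatorname{tr}(ZM_A^{-1})\le\alpha f(A),$$
where the last step is (4.3).

So $\sum_ih(P_i)\le16\alpha f(A)$. Together with (4.5) and (4.9), this gives $f(O)\le(1+37\alpha)f(A)=(1+\epsilon)f(A)$. ∎

As in [1], the guarantee transfers to the criterion evaluated along the true trajectories.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $f^*$ be (2.1) evaluated at the true sample locations $y_p^*$. If $2-2k(y_p-y_p^*)\le\vartheta^2$ for every $p$, then*
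$$f^*(A)\ge(1-\epsilon)\max_{|S|\le K}f^*(S)-4\sigma^{-2}KT\vartheta .$$

*Proof.* Apply (3.2) to $A$ and to a maximizer of $f^*$. ∎

## 5. Hard Instances

We now show that the dimension and both sampling conditions are needed. We use Feige's theorem in its regular form.

**Lemma 5.1** (Feige [3]; see also [22]). *For every $\beta\in(1-1/e,1)$ there are constants $s,r$ for which the following problem is NP-hard. We are given $K$ and sets $U_1,\dots,U_n\subseteq\{1,\dots,Ks\}$ of size $s$, with each element in at most $r$ sets. We must distinguish between two cases:*

- *Yes: some $K$ of the sets partition $\{1,\dots,Ks\}$.*
- *No: any $K$ of the sets cover at most $\beta Ks$ elements.*

**Theorem 5.2.** *Assume P ≠ NP and fix an admissible kernel. Consider any one of these classes of instances:*

*(a) $d\ge3$, the instance is $(1,1)$-regular, and $\mathbf G$ is divergence free and within any prescribed positive $C^1$ distance of the constant field $(1,0,\dots,0)$;*

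*(b) $d=2$ and bounded dwell holds with $\mu=1$;*

*(c) $d=2$ and resolution holds with $\rho=1$.*

*For every fixed $\sigma$, the class has no polynomial time approximation scheme. For every $\epsilon>0$ and every sufficiently small fixed $\sigma$, it has no polynomial time algorithm of ratio $1-1/e+\epsilon$.*

*Proof.* We reduce from Lemma 5.1, with one candidate per set. We may assume that $K$ exceeds any given constant, since bounded $K$ is solved by enumeration. All sampling times are $t_j=j$. Let $D$ be a large constant integer, and let $\chi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\chi(0)=1$.

**Class (a).** Color the elements greedily with $q=sr$ colors so that no set repeats a color. Divide the positive integers up to $T$ into $q$ stages of $n_0$ consecutive integers, separated by transitions of $n_1$ integers.

On stage $j$, put $u_v(x)=Di$ if $U_v$ contains an element $i$ of color $j$, and $u_v(x)=0$ otherwise. Interpolate over each transition by rescaling a fixed piecewise polynomial $C^2$ step, and extend $u_v$ by constants at both ends. Define
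$$\mathbf G(x,y,z)=\Big(1,\ \sum_v\chi(z/\zeta-v)\,u_v'(x),\ 0\Big),$$
with any further components zero. This field is divergence free. Candidate $v$ follows $(t,u_v(t),v\zeta)$.

Take $n\zeta$ to be a small constant. The $C^1$ distance of $\mathbf G$ from the constant field is $O(DKs/(\zeta n_1))$, so a polynomially large $n_1$ makes it as small as desired. The instance is then $(1,1)$-regular. Finally, take $n_0/n_1$ to be a large constant.

By (3.2), setting all third coordinates to zero changes the value of any feasible design by an arbitrarily small multiple of $Ksn_0$. We compute with these flattened locations.

Each element now corresponds to a *lane* of $n_0$ collinear points at unit spacing. A lane used $\lambda$ times has value
$$\varphi(\lambda)=\sum_{l=1}^{n_0}\log(1+\lambda a_l/\sigma^2),$$
where the $a_l$ are the eigenvalues of its kernel matrix. They sum to $n_0$, and the decay of $k$ bounds them by a constant $\bar a$. So at least $n_0/(2\bar a)$ of them are at least $1/2$. In particular,
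$$\frac{n_0}{2\bar a}\log\Big(1+\frac1{2\sigma^2}\Big)\le\varphi(1)\le\frac{n_0}{\sigma^2}.\tag{5.1}$$

In the Yes case, some design uses each of the $Ks$ lanes once. Discard its other samples and expand $\operatorname{ld}(I+X)$ at the block-diagonal part of $X$. The linear term vanishes, and the Hessian has norm at most 1 on $X\succeq0$. Distinct lanes are at least $D$ apart, so the value is at least
$$Ks\,\varphi(1)-\tfrac12\sigma^{-4}Ksn_0\sum_{x\in\mathbb Z^d,\ \|x\|\ge D}k(x)^2 .$$

In the No case, any feasible design makes at most $Ks$ lane visits, spread over at most $\beta Ks$ lanes. By subadditivity and the concavity of $\varphi$, its value is at most
$$\beta Ks\,\varphi(1/\beta)+qn_0\log(1+K/\sigma^2)+Kqn_1/\sigma^2 .$$
The last two terms cover the stage samples at height zero and the transition samples.

For large $D$, $K$ and $n_0/n_1$, every error term is an arbitrarily small multiple of $Ksn_0$. By (5.1), the gap ratio is therefore arbitrarily close to $\beta\varphi(1/\beta)/\varphi(1)$.

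The function $\log(1+x)-\beta\log(1+x/\beta)$ is positive and increasing for $x>0$. Hence $\varphi(1)-\beta\varphi(1/\beta)\ge c_3n_0$ for some $c_3>0$ independent of $n_0$. By (5.1), the ratio is bounded away from 1 for each fixed $\sigma$.

Also $\varphi(1/\beta)\le\varphi(1)+n_0\log(1/\beta)$. By (5.1), the ratio tends to $\beta$ as $\sigma\to0$, uniformly in $n_0$. Taking $\beta$ close to $1-1/e$ completes (a).

**Class (b).** Use
$$\mathbf G(x,y)=\Big(\sum_v\chi(y/\zeta-v)\,g_v(x),\ 0\Big).$$
Candidate $v$ moves along the line $y=v\zeta$. Any strictly increasing list of sample abscissas is realizable: interpolate it by a smooth increasing diffeomorphism $x_v$ of $\mathbb R$ and take $g_v=\dot x_v\circ x_v^{-1}$.

Let $T=s$, and let candidate $v$ be sampled at the points $Di$, $i\in U_v$. For small $n\zeta$, the calculation in (a) applies with $n_0=1$, with no transitions and no samples outside the lanes.

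**Class (c).** Use a field of the same form. Sample candidate $v$ once at every integer in $[0,DKs]$. For each $i\in U_v$, take $m$ further samples in a tiny interval just to the right of $Di$. Resolution holds with $\rho=1$.

Let $m=K^C$ for a large constant integer $C$. By (3.2) and Hölder continuity, we can choose $\zeta$ and the interval lengths inverse polynomial, so that collapsing them changes any feasible value by at most 1.

For large $D$, the kernel matrix of the points $(Di,0)$ dominates $I/2$. The Yes value is thus at least $Ks\log(m/(2\sigma^2))$. The No value is at most
$$\beta Ks\log(1+Km/\sigma^2)+(DKs+1)\log(1+K/\sigma^2).$$
As $K\to\infty$, their ratio tends to $\beta+(\beta+D)/C$. This proves both assertions, in this case at every noise level. ∎

Construction (a) also works when the kernel depends only on the first two coordinates. The relevant dimension is therefore that of the state. In particular, Theorem 4.3 applies to the planar example of [1]. It does not cover their gravitational example, which has a planar kernel and a four-dimensional state.

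## 6. Conclusions and Future Extensions

For the design criterion of [1], the origin of the measurements in a flow has a computational value that depends on dimension. Regularly sampled planar flows admit designs arbitrarily close to optimal in polynomial time. From dimension three onward, greedy selection has the best polynomial time ratio that holds across noise levels, unless P = NP.

The planar result classifies the complexity of the problem, but our constants are not practical. The recursion (4.1) gives an exchange size $b$ that is a tower of exponentials of height polynomial in $1/\epsilon$. We do not know the true growth of $b$. Our hard fields are nonlinear, which leaves open the case of linear nominal models in dimension three. Finally, like [1], we evaluate information at fixed sample locations. Averaging over the random trajectories induced by $\mathbf F$ mixes different planar flows, and it is open whether an approximation scheme survives this averaging.
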